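# How Many Trigger Levels Does Safe Control of an Unknown System Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function with a feasibility margin can keep an unknown system safe if data arrive fast enough. Capone, Cosner, Ames and Hirche suggested collecting these data when the barrier crosses one of several levels, whose number grows as the margin shrinks. This paper determines how far that number can be reduced. We consider control-affine systems with $m\ge2$ inputs, a Lipschitz barrier derivative and a small relative margin $\epsilon$. The controller is clocked, and is informed only at crossings of $Q$ levels, where it receives the exact time, the state and a noisy derivative. For inputs in a ball and $2\le Q\le m$, the number of clock periods that must fit between the top level and the boundary is $\exp(\Theta(\epsilon^{-(m+1-Q)/2}))$. The lower bound allows randomization and a small constant failure probability. With $m+1$ levels, $2m+3$ periods suffice. The upper bounds require levels sufficiently close to the boundary. For a single level and almost sure safety, the requirement is $e^{\pi/\sqrt\epsilon}$ up to polynomial factors for a disk, and $\Theta(\epsilon^{-(2^m-2)})$ for a box.

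## I. INTRODUCTION

Control barrier functions (CBFs) reduce safety to a condition on the time derivative of one scalar function [3]. Checking this condition normally takes a model. Capone, Cosner, Ames and Hirche [1] proposed to learn the model while the state approaches the boundary of the safe set. They choose the sampling period so that $\Delta N$ measurements and input updates take place before the boundary can be reached. Their Remark 2 suggests an alternative: cut the range of the CBF into $\Delta N$ segments, and measure only when the segment changes.

However, $\Delta N$ depends on the state dimension and the kernel, and it is unbounded as the margin $\epsilon$ tends to zero. In the later version [2], it is at least of order $\epsilon^{-2}$. Other methods for largely unknown dynamics read the state at every step [4], or feed back the state or output continuously [5], [6]. Level-triggered sampling [7] and identification from threshold sensors [8] are established subjects, but we know of no bound on the number of levels that safety requires.

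In this work, we separate the two roles of $\Delta N$. Let $Q$ be the number of levels, and let $\Gamma_Q$ be the least number of clock periods that the distance from the top level to the boundary must be guaranteed to last. For controllers informed only by level crossings, inputs in a ball, a fast clock, and small margin and failure probability, we prove the following.

| Levels | Required clock periods $\Gamma_Q$ |
|---|---|
| $Q=1$ | $\exp(\Theta(\epsilon^{-(m-1)/2}))$ |
| $2\le Q\le m$ | $\exp(\Theta(\epsilon^{-(m+1-Q)/2}))$ |
| $Q\ge m+1$ | at most $2m+3$ |

Thus one level suffices in principle, and exactly $m+1$ are needed to avoid an exponential update rate. The state dimension plays no role. The constant $2m+3$ uses a fixed input above the top level. Following an arbitrary nominal controller there costs a factor $O(\epsilon^{-2})$.

Several ingredients have earlier sources. Probing with affinely independent inputs is used in [4]. Trying unknown control directions with growing persistence goes back to Nussbaum [9]. With one level, our problem resembles the search for an escaping target, whose geometric growth of search times is known on the line [10], [11]. Spirals and convex hull criteria are familiar from the search for a fixed hyperplane [12], [13]. The main new step is the lower bound for several levels, where the controller adapts to exact crossing times and can restart its search at every level.

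Section II gives the setting and two lemmas on input averages. Section III presents the controller, and Section IV proves the lower bounds. Sections V and VI discuss the scope of the results, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$-th unit vector. Positive constants $c,C,c_0,c_1,\dots$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m$. We identify an affine function $\theta(u)=a+b^\top u$ with $(a,b)\in\mathbb R^{m+1}$. The average of a signal $u$ over an interval $I$ is $\bar u_I$.

## II. BACKGROUND AND PROBLEM SETTING

We study the system
$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U,$$
where $f$ and $g$ are unknown and locally Lipschitz on an open set $\mathcal X\subseteq\mathbb R^n$. The input set $\mathcal U\subset\mathbb R^m$, $m\ge2$, is the Euclidean unit ball or the box $[-1,1]^m$.

### A. Control Barrier Functions with a Margin

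The safe set $\mathcal C=\{h\ge0\}\subset\mathcal X$ is compact, and $h$ is known and continuously differentiable. Write $\dot h(x,u)=\nabla h(x)^\top(f(x)+g(x)u)$.

**Assumption 1.** For known $L,M$, all $x,x'\in\mathcal C$ and all $u\in\mathcal U$,
$$\|f(x)+g(x)u\|\le M,\qquad|\dot h(x,u)|\le1,\qquad|\dot h(x,u)-\dot h(x',u)|\le L\|x-x'\|.$$

**Assumption 2.** For a known extended class-$\mathcal K_\infty$ function $\alpha$ and a known $\epsilon\in(0,1/40]$,
$$\max_{u\in\mathcal U}\dot h(x,u)\ge-\alpha(h(x))+\epsilon\qquad\text{for all }x\in\mathcal C.$$

The bound $|\dot h|\le1$ is obtained by rescaling $h$, so $\epsilon$ is a relative margin. The constant $L$ takes the place of the reproducing kernel Hilbert space (RKHS) bound in [1].

### B. Level-Triggered Controllers

Let $\Delta t$ be the clock period. We measure time in clock periods, call the integer times *ticks*, and put $z=h(x)/\Delta t$. In these units, $\dot z=\dot h(x,u)\in[-1,1]$.

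**Definition 1.** A *$Q$-level controller* has levels $\ell_1>\dots>\ell_Q>0$ and observes the signs of $z-\ell_j$ at all times. Whenever $z$ arrives at a level, or starts on one, it also receives $x$ and a sample of $f(x)+g(x)u$ with independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. Its input is constant between ticks, and is a Borel function of the observations so far and a random seed.

**Definition 2.** Fix $\delta\in[0,1)$. Call $\Gamma$ *sufficient* if, for all data $(n,h,\alpha,L,M)$ and all small enough $\Delta t$, some $Q$-level controller with $\ell_1\le\Gamma$ has the following property. For every system satisfying Assumptions 1 and 2, and every initial state with $z(0)\ge\ell_1$, the state stays in $\mathcal C$ forever with probability at least $1-\delta$. The infimum of the sufficient values is $\Gamma_Q$.

Levels can be ignored, so $\Gamma_{Q+1}\le\Gamma_Q$. Throughout, we set
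$$k=\min\{m,\ m+2-Q\},\qquad\zeta=\frac{\epsilon^2}{1600m^2}.$$

### C. Time Averages of Input Signals

If $\dot z=\theta(u)$ with $\theta$ affine, then $z$ changes by $|I|\theta(\bar u_I)$ over $I$. To recover lost height, the *average* input must therefore reach the region where $\theta\ge0$. Averages move slowly: if $\varphi$ is affine and nonnegative on $\mathcal U$, then
$$|I'|\,\varphi(\bar u_{I'})\le|I|\,\varphi(\bar u_I)\qquad\text{for }I'\subseteq I.\tag{1}$$

**Lemma 1.** *Let $u$ be constant between ticks, and let $t_*\ge0$, $T\ge1$ and $\kappa>1$. There is a set $P\subset\mathcal U$ with $|P|\le2(3+\log_\kappa T)$ such that*
$$\min_{p\in P}\varphi(p)\le\kappa\,\varphi(\bar u_I)$$
*for every affine $\varphi\ge0$ on $\mathcal U$ and every interval $I\subset[0,\infty)$ with endpoint $t_*$ and $0<|I|\le T$.*

*Proof.* On each side of $t_*$, take the averages over the available intervals of lengths $1,\kappa,\kappa^2,\dots\le T$. Add the at most two values that $u$ takes on that side within distance one of $t_*$. If $|I|\ge1$, apply (1) to the longest chosen interval inside $I$. Otherwise, $\bar u_I$ is a convex combination of the added values. ∎

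Conversely, the average can be steered through all the relevant regions.

**Definition 3.** A *$\gamma$-search of length $T$* on a compact convex set $\mathcal W$ is a signal $w:[0,T]\to\mathcal W$ with the following property. For every affine $\theta$ with $|\theta|\le1$ on $\mathcal W$ and $\max_{\mathcal W}\theta\ge\gamma$, some $t\le T$ satisfies $\int_0^t(\theta(w)-\zeta)\ge1$.

**Lemma 2.** *For $2\le k\le m$, there exist*

1. *an $\epsilon/2$-search on the $k$-dimensional ball with $\log T\le C\epsilon^{-(k-1)/2}$;*
2. *an $\epsilon/2$-search on the $k$-dimensional box with $T=(20/\epsilon)^{2^k}$;*
3. *an $(\epsilon-\zeta)$-search on the disk with $\log T\le\pi/\sqrt\epsilon+C\log(1/\epsilon)$.*

*Proof.* 1) Put $\eta^2=\epsilon/20$, $r=(1+8\eta^2)^{-1/2}$ and $T_0=8/\epsilon$. Take a maximal $\eta$-separated subset of the unit sphere, and join points at distance at most $2\eta$. This graph is connected because the sphere is. A walk around a spanning tree lists all its points as $q_0,\dots,q_N$, with $N\le C\eta^{-(k-1)}$.

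Apply $rq_0$ on $[0,T_0]$ and $r(2q_i-q_{i-1})$ on $(2^{i-1}T_0,2^iT_0]$. These inputs lie in the ball, since
$$\|2q_i-q_{i-1}\|^2=1+2\|q_i-q_{i-1}\|^2\le r^{-2}.$$
The average over $[0,2^iT_0]$ is $rq_i$. As $\|b\|\le1$ and $r(1-\eta^2/2)\ge1-5\eta^2$, some $i$ satisfies $\theta(rq_i)\ge\epsilon/2-5\eta^2=\epsilon/4$. The integral is then at least $T_0(\epsilon/4-\zeta)\ge1$.

2) Put $T_i=(20/\epsilon)^i$. Apply any input on $[0,1]$ and the $i$-th vertex on $(T_{i-1},T_i]$. If that vertex has value at least $\epsilon/2$, the integral up to $T_i$ is at least
$$-2T_{i-1}+\tfrac\epsilon4(T_i-T_{i-1})\ge1.$$

3) Put $\mu=\epsilon-2\epsilon^2$, $r=1-2\mu$ and $\omega=\sqrt{1-r^2}/r$. In complex notation, let $w$ be the derivative of $rt\,e^{\mathrm i\omega\log t}$, so that $|w|=1$. Its average has modulus $r$ and points in every direction between the times $T_0=2/\epsilon^2$ and $T=T_0e^{2\pi/\omega}$. When it points along $b$, its value under $\theta$ is
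$$(1-\mu)(a+\|b\|)+\mu(a-\|b\|)\ge(1-\mu)(\epsilon-\zeta)-\mu\ge\epsilon^2-\zeta.$$
The integral is then at least $T_0(\epsilon^2-2\zeta)\ge1$. Finally, $2\pi/\omega=\pi/\sqrt\epsilon+O(1)$. ∎

## III. GUARANTEEING SAFETY WITH FEW LEVELS

The controller times the descent through each segment, and then searches the directions that remain unknown. It is deterministic and uses neither the states nor the derivative samples.

Let $Q\le m+1$, and set $\ell_j=\Gamma-(j-1)d$ and $D=Qd$. The probing inputs $p_1,\dots,p_{Q-1}$ are

- $p_1=0$ and $p_{j+1}=e_j$, if $2\le Q\le m$;
- $p_1=(1-\epsilon/16)e_m$ and $p_{j+1}=p_1+(\epsilon/16)e_j$, if $Q=m+1$.

Above the top level, the controller applies an *idle input*. We allow either the spacing $d=2$ with idle input $p_1$, or $d=1/\zeta$ with arbitrary idle inputs. If $Q=1$, we take $d=2$ and allow arbitrary idle inputs.

> **Algorithm 1: Level-Triggered Recovery**
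>
> At every tick with $z\ge\ell_1$, end any running episode and apply the idle input. At a tick with $z<\ell_1$ and no running episode, start the following episode.
>
> 1. For $j=1,\dots,Q-1$, hold $p_j$ until the first tick by which $\ell_{j+1}$ has been reached, or for $\lceil D/\zeta\rceil$ ticks, whichever comes first.
> 2. Compute the map $v:\mathcal W\to\mathcal U$ of Lemma 4. If $Q=1$, take $\mathcal W=\mathcal U$ and the identity.
> 3. If $Q=m+1$, hold the single value of $v$. Otherwise, take a search $w$ on $\mathcal W$ from Lemma 2, where item 3 is allowed only for $Q=1$. Stretch its time axis by $D+1$, average it over each clock period, and apply $v(w)$.

Consider one episode. Let $x_0$ be the state at the last passage through $\ell_1$ before it starts, and put $\theta=\dot h(x_0,\cdot)$. The next two lemmas assume that, from this passage onward,
$$\max_{\mathcal U}\theta\ge\epsilon-\zeta,\qquad|\dot h(x(t),u)-\theta(u)|\le\zeta\quad\text{for all }u\in\mathcal U.\tag{2}$$

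**Lemma 3.** *Under (2), $z\ge\ell_1-D$ throughout step 1. If that step is completed, the crossing times determine each $\theta(p_j)$ to within $3j\zeta$.*

*Proof.* Stage $j$ ends less than one time unit after the first arrival at $\ell_{j+1}$, or earlier. Hence $z\ge\ell_{j+1}-1$ during that stage.

If the stage ends without this arrival, $z$ has changed by at most $D$ in time at least $D/\zeta$. The estimate $y_j=0$ then has error at most $2\zeta$.

Otherwise, let $\tau\ge d$ be the transit time from $\ell_j$ to $\ell_{j+1}$. A known part $\lambda\le1$ of it was spent under the preceding input. For $j\ge2$,
$$|\lambda\theta(p_{j-1})+(\tau-\lambda)\theta(p_j)+d|\le\zeta\tau.$$
Since $\lambda\le\tau/2$, the error of $y_j=-(d+\lambda y_{j-1})/(\tau-\lambda)$ exceeds that of $y_{j-1}$ by at most $2\zeta$. For $j=1$, take $y_1=-d/\tau$. Its error is at most $\zeta$ if the idle input is $p_1$, and at most $\zeta+2/d=3\zeta$ with the wider spacing. ∎

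**Lemma 4.** *Under (2), these estimates determine an affine map $v:\mathcal W\to\mathcal U$ with $\max_{\mathcal W}\theta\circ v\ge\epsilon/2$. If $2\le Q\le m$, then $\mathcal W$ is the $k$-dimensional ball or box, according to the shape of $\mathcal U$. If $Q=m+1$, it is a point.*

*Proof.* In each case, we replace the measured coefficients of $\theta$ by estimates, obtaining $\hat\theta$ with $|\hat\theta-\theta|\le\epsilon/8$ on $\mathcal U$. Then $\max\hat\theta\ge3\epsilon/4$, and it suffices to achieve $\max\hat\theta\circ v\ge3\epsilon/4$.

Let $Q\le m$, and split $b=(b',b'')\in\mathbb R^{Q-2}\times\mathbb R^k$. Lemma 3 gives $\hat a$ and $\hat b'$ such that $\hat\theta=(\hat a,\hat b',b'')$ has error at most $6m^2\zeta\le\epsilon/8$. For the box, take $v(w)=(\operatorname{sign}\hat b',w)$.

For the ball, let $\beta\ge0$ be minimal such that $R=(\|\hat b'\|^2+\beta^2)^{1/2}$ satisfies $\hat a+R\ge3\epsilon/4$. Then $\|b''\|\ge\beta$. If $R=0$, take $v=0$. Otherwise, take $v(w)=(\hat b',\beta w)/R$, for which
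$$\max\hat\theta\circ v=\hat a+\frac{\|\hat b'\|^2+\beta\|b''\|}{R}\ge\hat a+R.$$

Now let $Q=m+1$, and write $\theta(u)=\theta(e_m)+\sum_{j<m}b_ju_j-b_m(1-u_m)$, where $|b_m|\le1$. Define
$$\hat\theta_\beta(u)=y_1+\frac{16}\epsilon\sum_{j<m}(y_{j+1}-y_1)u_j-\beta(1-u_m).$$
The function $\hat\theta=\hat\theta_{b_m}$ has error at most $\epsilon/16+96m^2\zeta/\epsilon\le\epsilon/8$. Choose the largest $\beta\in[-1,1]$ with $\max\hat\theta_\beta\ge3\epsilon/4$, and let $v$ be a maximizer of $\hat\theta_\beta$. Since $b_m\le\beta$ and $v_m\le1$, we have $\hat\theta(v)\ge\hat\theta_\beta(v)$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $Q\le m$, set $\Gamma=(D+1)(T+1)$, where $T$ is the length of the search. If $Q=m+1$, set $\Gamma=D+1$. Suppose that*
$$3QLM\,\Gamma\Delta t\le\zeta^2,\qquad\alpha(\Gamma\Delta t)\le\zeta.\tag{3}$$
*Then Algorithm 1 keeps every trajectory with $z(0)\ge\ell_1$ in $\mathcal C$ forever. Consequently, for every $\delta$, we have $\Gamma_Q\le2m+3$ if $Q\ge m+1$. If $Q\le m$, then*
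$$\Gamma_Q\le\exp(C\epsilon^{-(k-1)/2})\ \text{ for the ball},\qquad\Gamma_Q\le C\epsilon^{-2^k}\ \text{ for the box}.$$

*Proof.* By (3), condition (2) holds for $H=3Q\Gamma/\zeta$ time units after the passage through $\ell_1$, as long as the state remains in $\mathcal C$. We show that the episode ends within this time and that $z\ge1$ throughout. Step 1 is over by time $1+Q\lceil D/\zeta\rceil$, and it keeps $z\ge\Gamma-D$.

If $Q=m+1$, step 3 gives $\dot z\ge\epsilon/2-\zeta\ge\epsilon/4$. The episode ends within $4D/\epsilon+1$ further time units, with no further descent.

If $Q\le m$, the stretched search makes the integral of $\theta(v(w))-\zeta$ reach $D+1$ within time $(D+1)T$. Rounding that time down to a tick loses at most one. Averaging over clock periods preserves the integral at ticks, because $\theta\circ v$ is affine. Hence $z$ has regained $\ell_1$ by that tick. Meanwhile, $z\ge\Gamma-D-(D+1)T=1$.

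In both cases the total duration is at most $H$. Outside episodes, $z\ge\ell_1-1>0$. Induction over the episodes proves safety. The bounds on $\Gamma_Q$ follow from Lemma 2 with $d=2$. ∎

## IV. LOWER BOUNDS ON THE UPDATE RATE

### A. A Family of Scalar Systems

Call an affine $\theta$ *admissible* if, on $\mathcal U$, it satisfies $|\theta|\le1$, $\max\theta\ge\epsilon$ and $\min\theta\le-\epsilon$. Consider
$$\dot x=e^{-x^2/2}\theta(u),\qquad h=\chi(\psi(x)),\qquad\psi(x)=\int_0^xe^{s^2/2}\,ds,$$
where $\chi(y)$ equals $y$ for $y\le1$, equals $\frac32-\frac12(y-2)^2$ on $[1,3]$, and equals $4-y$ for $y\ge3$.

Here $\dot h=\chi'(\psi(x))\theta(u)$. All admissible $\theta$ therefore satisfy Assumptions 1 and 2 with $M=1$, $\alpha(r)=r$ and a common $L$. For the composite squared-exponential kernel of [1] with unit hyperparameters, their RKHS norm is $(a^2+\|b\|^2)^{1/2}\le1$. Adding the RKHS assumption thus does not remove the lower bounds.

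Let $\ell_1\le\Gamma$ and $\ell_1\Delta t\le1$, and start at $\psi(x)=\ell_1\Delta t$. Until $z$ exceeds $\ell_1$,
$$\dot z=\theta(u),\qquad z(0)=\ell_1.\tag{4}$$
The state reported at a level is then the same for every $\theta$.

A *history* is a tuple $\mathbf t=(t_1,\dots,t_j)$ with $0=t_1<\dots<t_j$ and $j\le Q$. A run *follows* $\mathbf t$ if $z(t_i)=\ell_i$ for $i\le j$, and $\ell_{i+1}<z<\ell_i$ on $(t_i,t_{i+1})$ for $i<j$. It *falls* if it follows a history of length $Q$ and then stays below $\ell_Q$ until $z$ becomes negative.

Call a controller *plain* if it is deterministic and uses only the signs. If we feed any controller pure noise in place of its derivative samples, it acts on (4) as a plain controller once that noise and the seed are fixed.

**Lemma 5.** *If an admissible $\theta$ falls with probability $p$ under pure noise, it falls with probability at least $p^2e^{-Q/\sigma^2}$ under the true samples.*

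*Proof.* Whether a run falls depends only on the seed and the first $Q$ samples. Given the past, each true sample is Gaussian with variance $\sigma^2$ and mean of modulus at most one. The likelihood ratio of the pure-noise law to the true law therefore has second moment at most $e^{Q/\sigma^2}$ under the true law. Apply the Cauchy–Schwarz inequality. ∎

### B. Several Levels

Let $2\le Q\le m$, $\Gamma\ge1$, and let $\epsilon$ be sufficiently small in terms of $m$. For a sufficiently small $c$, assume that
$$\begin{aligned}&\text{ball:}&&\log\Gamma\le c\,\epsilon^{-(k-1)/2};\\&\text{box:}&&\Gamma\le c\,\epsilon^{-(2^{m-Q}/Q-5)}\quad\text{and}\quad2^{m-Q}>5Q.\end{aligned}\tag{5}$$

Fix a plain controller. We compare two sets of parameters in (4).

- $F$ consists of the admissible $\theta$ with $\max\theta\le2\epsilon$ that fall.
- $B$ is the ball of radius $\rho$ around $(-1/8,0)$, where $\rho$ is small and depends only on $m$. Its members are negative on $\mathcal U$, so they are not admissible and always fall.

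We show that the controller often cannot tell an admissible system from a member of $B$.

For a history $\mathbf t$ of length $j$, let $R(\mathbf t)$ be the set of $\theta$ whose run follows it. Let $u^{\mathbf t}$ be the input produced when the controller observes this history and $z$ then remains in the segment directly below $\ell_j$. The set $R(\mathbf t)$ lies in the affine space
$$A(\mathbf t)=\Big\{\theta:\int_{t_i}^{t_{i+1}}\theta(u^{\mathbf t})=\ell_{i+1}-\ell_i\ \text{ for }i<j\Big\}.$$
A *weight* for $\mathbf t$ is a product $W(\theta)=\prod_i|\theta(w_i)|$ of at most $j-1$ factors, with $w_i\in\mathcal U$. We will prove that
$$\int_{F\cap R(\mathbf t)}W\ \ge\ c_*\epsilon\int_{B\cap R(\mathbf t)}W,\tag{6}$$
where the integrals use Lebesgue measure on $A(\mathbf t)$, and $c_*>0$ depends only on $m$.

**Lemma 6.** *Under (5), inequality (6) holds for every history of length $Q$ and every weight.*

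*Proof.* We may assume that some $\theta_0=(a_0,b_0)$ lies in $B\cap R(\mathbf t)$. The integral on the right is at most $C$, so it suffices to bound the left side below by $c\epsilon$. Put $T=\Gamma/\epsilon$. Since $\theta_0\le-1/10$, we have $t_Q\le10\Gamma\le T$. Write
$$\|b\|_*=\max_{u\in\mathcal U}b^\top u,\qquad\varphi_b(u)=\|b\|_*-b^\top u=\max\theta-\theta(u).$$

*Step 1: a criterion for falling.* Apply Lemma 1 to $u^{\mathbf t}$ at each $t_i$, with $\kappa$ to be chosen below. The union $P$ of the resulting sets has at most $2Q(3+\log_\kappa T)$ points. Suppose that $\theta\in A(\mathbf t)$ is admissible, that $\max\theta\le2\epsilon$, and that
$$\varphi_b(p)>3\kappa\epsilon\quad\text{for all }p\in P.\tag{7}$$
Then $\theta(\bar u^{\mathbf t}_I)<-\epsilon$ for every interval $I$ of length at most $T$ that starts or ends at some $t_i$.

The response of (4) to $u^{\mathbf t}$ has $z(t_i)=\ell_i$. For $t\in(t_i,t_{i+1})$, the interval $[t_i,t]$ gives $z(t)<\ell_i$, and $[t,t_{i+1}]$ gives $z(t)>\ell_{i+1}$. For $t\in(t_Q,t_Q+T]$, we get $z(t)<\ell_Q-\epsilon(t-t_Q)$, so $z(t_Q+T)<0$. This response generates the observations that define $u^{\mathbf t}$, and is therefore the closed-loop run. Hence $\theta\in F\cap R(\mathbf t)$.

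*Step 2: the admissible part of $A(\mathbf t)$.* Let $\bar u_i$ be the average input on $[t_i,t_{i+1}]$. Let $E$ be the orthogonal complement of the vectors $\bar u_i-\bar u_1$, $2\le i<Q$. Then $\dim E\ge k$, and $A(\mathbf t)$ consists of the functions
$$\theta_{s,q}(u)=\theta_0(u)+s\,q^\top(u-\bar u_1),\qquad s\ge0,\quad q\in E,\quad\|q\|=1.$$
Move the base point within $A(\mathbf t)$ so that $b_0\perp E$. For small $\rho$, it still satisfies $\|b_0\|\le\rho$ and $|\theta_0+1/8|\le1/64$ on $\mathcal U$. In particular, $\|b_0\|_*\le1/64$.

Consider $q$ with $q^\top\bar u_1\le0$, and let $I_q$ be the set of $s$ with $\max\theta_{s,q}\in[\epsilon,2\epsilon]$. As a function of $s$, this maximum starts negative, tends to infinity and is $2\sqrt m$-Lipschitz. Thus $|I_q|\ge\epsilon/(2\sqrt m)$.

The maximum of $q^\top(u-\bar u_1)$ lies between $\|q\|_*$ and $2\|q\|_*$. Every $s\in I_q$ therefore satisfies $7/128\le s\|q\|_*\le1/4$. For $b=b_0+sq$, this gives
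$$s\ge c_0:=\frac1{20\sqrt m},\qquad\frac5{128}\le\|b\|_*\le\frac{17}{64}.$$
Since $\min\theta_{s,q}=\max\theta_{s,q}-2\|b\|_*$, the function $\theta_{s,q}$ is admissible.

It remains to find a set of such $q$, of normalized spherical measure at least $c$, on which (7) and $\varphi_b(w_i)\ge c$ hold for all $s\in I_q$. For small $\epsilon$, the latter inequalities bound $W$ below by a constant. Integration in polar coordinates then gives the required $c\epsilon$, because the map $sq\mapsto\theta_{s,q}$ does not decrease volume.

*Step 3: the ball.* Take $\kappa=2$. If $\varphi_b(p)\le\eta\le1$, then
$$\big\|\,b/\|b\|-p\,\big\|^2\le2\eta/c_0.$$
For $\rho\le c_0$, the projection of $b/\|b\|$ onto $E$ has direction $q$ and length at least $1/2$. For fixed $p$, the directions with $\varphi_b(p)\le\eta$ for some $s\in I_q$ thus have diameter at most $C\sqrt\eta$. Their measure is at most $C\eta^{(k-1)/2}$.

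Taking $\eta=6\epsilon$, the points of $P$ exclude measure at most $C|P|\epsilon^{(k-1)/2}$, which is at most $1/8$ by (5). Since $k\ge2$, a small constant $\eta$ makes the points $w_i$ exclude at most another $1/8$. At least half of all directions satisfy $q^\top\bar u_1\le0$, so measure $1/4$ remains.

*Step 4: the box.* By the Cauchy–Binet formula, an orthonormal basis matrix of $E$ has a maximal minor of modulus at least $2^{-m/2}$. Let $J$ be its set of rows. The coordinate projection $E\to\mathbb R^J$ then has an inverse of norm at most $2^{m/2}$.

For each sign pattern $\varsigma\in\{\pm1\}^J$, the preimage of the cube $\{1\le\varsigma_iy_i\le2,\ i\in J\}$ has volume at least one and lies in a ball of radius $C$ about the origin. Hence, for a suitable $c_1$, the set
$$G_\varsigma=\{q\in E:\|q\|=1,\ \varsigma_iq_i\ge c_1\text{ for }i\in J\}$$
has measure at least $c$.

Let $c_2=c_0c_1/2$ and $\rho\le c_2$. For $q\in G_\varsigma$ and $s\in I_q$, we have $\varsigma_ib_i\ge c_2$ on $J$. It follows that $\varphi_b(p)\ge c_2$, unless $\varsigma_ip_i>0$ for all $i\in J$. With $\kappa=c_2/(4\epsilon)$, each point of $P$ and each $w_i$ therefore excludes at most one pattern.

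By (5), $\log_\kappa T\le2^{m-Q}/Q-4$, so $|P|\le2^{k-1}-2Q$. Fewer than $2^{k-1}$ patterns are excluded, and some pair $\pm\varsigma$ survives. The set $G_\varsigma\cup G_{-\varsigma}$ is symmetric, so at least half of it satisfies $q^\top\bar u_1\le0$. ∎

The weights allow us to integrate over the crossing times, even though the inputs depend on them.

**Lemma 7.** *Under (5), $\operatorname{vol}F\ge c_*\epsilon\operatorname{vol}B$.*

*Proof.* We prove (6) for all histories by downward induction on their length $j$. Lemma 6 is the case $j=Q$, and the assertion is the case $j=1$.

Let $j<Q$. Each $\theta\in(F\cup B)\cap R(\mathbf t)$ follows a unique extension $(\mathbf t,\tau(\theta))$. Fix an integer $i$ and consider the piece where $\tau\in(i,i+1]$. Let $w$ be the value of $u^{\mathbf t}$ on that clock period. For $t\in(\max\{i,t_j\},i+1]$, define the affine function
$$\Phi_t(\theta)=\ell_1-\ell_{j+1}+\int_0^i\theta(u^{\mathbf t})+(t-i)\theta(w).$$
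Its zero set in $A(\mathbf t)$ is $A(\mathbf t,t)$. On our piece, $\theta(w)<0$, and $\tau(\theta)$ is the unique solution of $\Phi_\tau(\theta)=0$.

Suppose first that some $\Phi_t$ vanishes on all of $A(\mathbf t)$. Then $\tau=t$ on the whole piece and $A(\mathbf t,t)=A(\mathbf t)$. The induction hypothesis gives (6) on this piece directly.

Otherwise, each nonempty $A(\mathbf t,t)$ is a hyperplane of $A(\mathbf t)$. Let $N(t)>0$ be the norm of the gradient of $\Phi_t$ within $A(\mathbf t)$. Implicit differentiation gives $\|\nabla\tau\|=N(\tau)/|\theta(w)|$. By the coarea formula [14], for both $S=F$ and $S=B$,
$$\int_{S\cap R(\mathbf t)\cap\{i<\tau\le i+1\}}W=\int\frac1{N(t)}\left(\int_{S\cap R(\mathbf t,t)}W(\theta)\,|\theta(w)|\right)dt,$$
where $t$ ranges over the values with $A(\mathbf t,t)\ne\emptyset$. The inner integrand is a weight for $(\mathbf t,t)$, so the induction hypothesis applies. Summing over $i$ completes the step. ∎

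**Theorem 2.** *There are $\epsilon_0(m)>0$ and $\delta_0(m,\sigma)>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\delta<\delta_0$. For the ball and $1\le Q\le m$,*
$$c\,\epsilon^{-(k-1)/2}\le\log\Gamma_Q\le C\epsilon^{-(k-1)/2}.$$
*For the box, $Q\ge2$ and $2^{m-Q}>5Q$,*
$$c\,\epsilon^{-(2^{m-Q}/Q-5)}\le\Gamma_Q\le C\epsilon^{-2^{m-Q+2}}.$$

*Proof.* The upper bounds are Theorem 1. Let $Q\ge2$, assume (5), and draw $\theta$ uniformly from the admissible functions with $\max\theta\le2\epsilon$. This set has volume at most $2^m\epsilon$, because $\|b\|\le1$ and $a+\|b\|_*\in[\epsilon,2\epsilon]$.

By Lemma 7, a fall occurs with probability at least some $p_0(m)>0$ under every plain controller. For a general controller, average over its seed and the pure noise. Some fixed admissible $\theta$ then falls with probability at least $p_0$ under pure noise. By Lemma 5, it leaves $\mathcal C$ with probability at least $\delta_0=p_0^2e^{-m/\sigma^2}$ under the true samples. Thus no $\Gamma$ satisfying (5) is sufficient. The case $Q=1$ follows from $\Gamma_1\ge\Gamma_2$. ∎

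### C. A Single Level

With one level, we can also find the leading constant for the disk and the exact exponent for the box.

**Theorem 3.** *Let $\delta=0$ and $\epsilon\to0$. For the disk,*
$$\log\Gamma_1=\pi/\sqrt\epsilon+O(\log(1/\epsilon)).$$
*For the box $[-1,1]^m$, $\Gamma_1=\Theta(\epsilon^{-(2^m-2)})$.*

*Proof.* *Upper bounds.* For the disk, use item 3 of Lemma 2 in Theorem 1. For the box, choose a vertex $v_0$ as the idle input. An episode starts only after $z$ has decreased under $v_0$, so $\theta(v_0)\le\zeta$ and the search can omit this vertex. If the episode reaches the last of the other $2^m-1$ vertices, none of the earlier ones had value at least $\epsilon/2$. The last one therefore does, and $z$ increases under it. The total descent is at most $C(20/\epsilon)^{2^m-2}$, provided $\Delta t$ is small enough for (2).

*Lower bounds.* Fix a countable admissible family. By Lemma 5, an almost surely safe controller yields a plain controller under which no member falls. Let $\bar u(t)$ be the average over $[0,t]$ of its input when $z$ stays below $\ell_1$. This average is constant on $(0,1]$. For any $\eta>0$, each member must satisfy
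$$\theta(\bar u(t))\ge-\eta\quad\text{for some }t\in[1,T],\qquad T=\max\{1,\Gamma/\eta\},\tag{8}$$
since it would otherwise fall.

For the box, take $\eta=\epsilon$ and $\theta_v=\epsilon-\varphi_v$, where $v$ is a vertex and $\varphi_v(u)=(m-v^\top u)/(2m)$. By (8), there are times $t_v$ with $\varphi_v(\bar u(t_v))\le2\epsilon$. Distinct vertices satisfy $\varphi_v+\varphi_{v'}\ge1/m$. If $t_v\le t_{v'}$, then (1) gives
$$t_v(1/m-2\epsilon)\le2\epsilon\,t_{v'}.$$
Ordering the $2^m$ times yields $T\ge(4m\epsilon)^{-(2^m-1)}$, as required.

For the disk, take $\eta=\epsilon^2$ and $\theta_v(u)=\epsilon-\frac{1+\epsilon}2(1-v^\top u)$, with $v$ in a countable dense subset of the circle. Then (8) reads $v^\top\bar u(t)\ge1-2\epsilon$. The convex hull of the curve $p(t)=(1-\epsilon^2)\bar u(t)$, $1\le t\le T$, therefore contains the centered disk of radius $r=(1-\epsilon^2)(1-2\epsilon)$.

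Measure this curve in the Klein model of the hyperbolic plane. With $K=1-\|p\|^2$, the length of a tangent vector $\xi$ is
$$\|\xi\|_p=\frac{\sqrt{K\|\xi\|^2+(p^\top\xi)^2}}{K}.$$
If $\|p+\xi\|\le1$, then $\|\xi\|^2\le K-2p^\top\xi$, and so $\|\xi\|_p\le1-p^\top\xi/K$. This is the classical relation between the Funk and Klein metrics [15]. Since $p+t\dot p=(1-\epsilon^2)u$, it gives
$$\|\dot p\|_p\le\frac1t+\frac12\frac{d}{dt}\log K.$$
As $\epsilon^2\le K\le1$, the curve has length at most $\log T+\log(1/\epsilon)$. Closing it with a chord adds $O(\log(1/\epsilon))$.

Crofton's formula [16] states that hyperbolic length is proportional to the integral, over all geodesics, of the number of intersections. Geodesics in this model are straight chords. Each one that crosses the circle of radius $r$ meets our closed curve at least twice. The curve is thus at least as long as that circle, whose length is
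$$\frac{2\pi r}{\sqrt{1-r^2}}=\frac\pi{\sqrt\epsilon}+O(1).$$
This proves the lower bound. ∎

## V. DISCUSSION

### A. Choice of the Number of Levels

For the ball, the second level leaves the order of $\log\Gamma_Q$ unchanged. Each further level up to the $m$-th lowers its exponent by one half, and level $m+1$ removes the dependence of $\Gamma_Q$ on $\epsilon$.

The physical update rate must also satisfy (3). If $\alpha$ is Lipschitz and the other data are fixed, $m+1$ levels permit $1/\Delta t$ of order $\epsilon^{-4}$. This polynomial has not been optimized. The lower bounds hold whenever $\ell_1\Delta t\le1$, so with $m$ levels the scalar examples force $1/\Delta t\ge\exp(c/\sqrt\epsilon)$.

For boxes with several levels, the two exponents in Theorem 2 differ by a factor of order $Q$. We have not closed this gap.

### B. Practicability of Level Triggers

The spacing $d=1/\zeta$ turns Algorithm 1 into a safety filter for an arbitrary nominal controller. It multiplies $\Gamma$ by $O(\epsilon^{-2})$. The threshold of $m+1$ levels for a polynomial rate on the ball is therefore the same for safety filters.

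The upper bounds assume that crossings are detected exactly. Noisy detection is not covered. The results are asymptotic in $\epsilon$ for fixed $m$, and the constant $\delta_0$ can be very small.

## VI. COMPARISON WITH TIME-TRIGGERED SAMPLING

The algorithms of [1] and [2] sample on a clock while they explore, and their safety filters read the state continuously. Theorems 2 and 3 do not apply to those information patterns. They concern the level trigger of [1, Remark 2] when it is the only source of information.

Under that restriction, a descent through $Q$ levels supplies only $Q-1$ exact linear equations for the barrier derivative. For the ball and $Q\le m$, a continuum of possible safe directions can remain. The controller must move its average input past a constant fraction of them, and Lemma 1 shows that doubling the elapsed time covers only a neighborhood of radius $O(\sqrt\epsilon)$. A clocked sensor avoids this cost because it reports on an input without waiting for the lost height to be regained.

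## VII. CONCLUSION

We have determined the trade-off between trigger levels and clock periods for level-triggered safe control with inputs in a ball and a small barrier margin, up to constants in the exponent. The margin-dependent number of segments suggested in [1] can be replaced by $m+1$ levels, without derivative samples and with a deterministic guarantee. Fewer levels still permit safety, but only at an exponential update rate. The exact exponent for boxes with several levels, and the effect of noisy crossing detection, remain open.
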